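# THE EXACT DURATION OF TRANSFORMER HALLUCINATION IN HIERARCHICAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shallow transformer trained on hierarchical labels can learn the coarse class long before it uses a rare fine-grained cue. Earlier work determined the order of this hallucination plateau for uniform labels and very small token noise. We determine its length up to a factor $1+o(1)$ and relax each assumption.

For uniform labels, our formula holds until the noise variance reaches a constant multiple of the cue frequency. This range is optimal up to the constant, and it contains a second scaling law for the plateau.

At low noise, we also treat every label prior with full support, provided that there are enough non-relevant patterns. The plateau ends at the blow-up time of an explicit ODE. Until then, greedy decoding returns a most common answer in the correct coarse class. If the coarse label is uniform and independent of the fine label, the condition on non-relevant patterns is unnecessary, and all fine labels are learned at asymptotically the same time.

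## 1 INTRODUCTION

Language models often learn what kind of answer a question requires before they learn the answer itself. In between, they make plausible but false predictions (Nichani et al., 2025; Zucchet et al., 2025a).

Anonymous (2026) isolates this behavior in a hierarchical classification problem. A *signal token* always reveals the coarse label, and a *nuance token* reveals the fine label with probability $p$. Write $H=\log(1/p)$, and let $\eta$ be the noise variance per coordinate. Their main theorem assumes uniform labels and $\eta\le pH^{-\gamma}$, for an explicit $\gamma\in(0,2)$. It gives a plateau of order $H^\gamma/p$, followed by a transition of order $1/p$. They also prove that nuance learning fails when $\eta$ is a large multiple of $p$.

This leaves open the noise levels $pH^{-\gamma}\ll\eta\ll p$ and the constant in the plateau length. That paper also names the uniform prior as a major limitation, and notes that its criterion does not address greedy decoding. We make three contributions.

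- **An exact plateau law over the optimal noise range.** For uniform labels and all $\eta\le c_\varepsilon p$, we determine the plateau asymptotically and prove that the transition has order $1/p$ (Theorem 1). At the previously open noise levels, the plateau has order $\eta H^{2\gamma}/p^2$.
- **Non-uniform priors and greedy decoding.** We determine the plateau for general priors, to which the earlier four-scalar reduction does not apply. During the plateau, greedy decoding fails on labels that are not most common in their class (Theorem 2).
- **Simultaneous learning.** If the coarse label is uniform and independent of the fine label, then rare and common fine labels are learned at the same time to leading order.

Appendix A discusses related work and the origins of the ideas we use.

## 2 PROBLEM SETTINGS

**Hierarchical classification problem.** We use the model of Anonymous (2026) with a general label prior. Fix $K,L,T\ge2$, $M\ge1$, and orthonormal patterns $\{\mu_k\}_{k\le K}$, $\{\nu_l\}_{l\le L}$, $\{\xi_m\}_{m\le M}$ in $\mathbb R^d$. A sample is generated as follows.

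1. Draw the label $y=(k,l)$ with probability $\rho_{kl}>0$.
2. Place $\mu_k$ at a uniformly random position among $T$.
3. With probability $p$, place $\nu_l$ at another uniformly random position. The sequence is then *specified*, and otherwise it is *general*.
4. Fill the remaining positions with independent uniform draws from $\{\xi_m\}$.
5. Add independent $\mathcal N(0,\eta I)$ noise to each token, obtaining $X\in\mathbb R^{d\times T}$.

In the earlier notation, $\eta=\sigma^2/d$. We write $\mathbb E_g$ and $\mathbb E_s$ for expectations over the two sequence types. Let $\rho_k=\sum_l\rho_{kl}$, let $\bar\rho_k\in\mathbb R^{KL}$ be the law of $y$ given $k$, and let $\mathcal H$ be the conditional entropy of $l$ given $k$.

**Training transformers.** The parameters $\theta=(W,v)$ produce the prediction $q$ and follow gradient flow:

$$q=\mathrm{Softmax}\big(WX\,\mathrm{Softmax}(X^\top v)\big),\qquad \dot\theta=-\nabla\mathcal L,\qquad \mathcal L=\mathbb E[-\log q_y],\qquad\theta(0)=0.$$

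**Evaluating classification models.** Let $Q_{\mu,g}$ and $Q_{\mu,s}$ be the expected mass of $q$ on the correct coarse class under the two sequence types. Let $Q_\nu=\mathbb E_sq_y$.

**Definition 1.** *The model **$\varepsilon$-hallucinates** if $\mathbb E_g\|q-\bar\rho_k\|_1\le\varepsilon$ and $\mathbb E_s\|q-\bar\rho_k\|_1\le\varepsilon$. It **$\varepsilon$-solves** the problem if $Q_{\mu,g},Q_{\mu,s},Q_\nu\ge1-\varepsilon$.*

For uniform labels, $\varepsilon$-hallucination implies the earlier criterion, which is $Q_{\mu,g},Q_{\mu,s}\ge1-\varepsilon$ and $|Q_\nu-1/L|\le\varepsilon$.

## 3 MAIN RESULTS

Limits are taken as $p\to0$ with $K,L,M,T,\rho$ and the tolerances fixed. They are uniform in $d$ and in the permitted noise levels. Set

$$\gamma=\frac{2M}{K+M},\qquad D=\frac{(T-1)L(K-1)}{K\gamma},\qquad b_*=(DH^2)^{-\gamma/2}.$$

We will show that $b_*$ is asymptotically the attention left to a nuance token after signal learning.

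### 3.1 The Exact Plateau Under Token Noise

Let $\kappa=(K+L)(L-1)/(KL^2)$. For $\lambda\ge0$, let $\Theta_\lambda$ be the time at which the solution of

$$KL\,Y''+\lambda Y'=-\kappa/Y,\qquad Y(0)=1,\quad Y'(0)=0\tag{1}$$

reaches zero.

**Theorem 1 (Uniform labels).** *Let $\rho$ be uniform and $0<\varepsilon<(1-1/L)/2$. There are $c_\varepsilon,C_\varepsilon,\tau_\varepsilon>0$ with the following property. For sufficiently small $p$ and every $0\le\eta\le c_\varepsilon p$, there are times $\tau_0<\tau_1$ satisfying*

$$\tau_0=(1+o(1))\frac{\Theta_\lambda}{pb_*},\qquad\lambda=\frac{\eta}{pb_*},\qquad\frac{c_\varepsilon}p\le\tau_1-\tau_0\le\frac{C_\varepsilon}p,$$

*such that*

*(i) the model $\varepsilon$-hallucinates throughout $[\tau_\varepsilon,\tau_0]$;*

*(ii) the model $\varepsilon$-solves the problem at every $t\ge\tau_1$.*

*Moreover, $\Theta_\lambda\asymp1+\lambda$, $\Theta_0=\sqrt{\pi KL/(2\kappa)}$, and $\Theta_\lambda\sim\lambda/(2\kappa)$ as $\lambda\to\infty$.*

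**Two scaling laws.** In particular,

$$\tau_0\sim\begin{cases}\sqrt{\dfrac{\pi KL}{2\kappa}}\,D^{\gamma/2}\,\dfrac{H^\gamma}{p},&\eta\ll pH^{-\gamma},\\[2ex]\dfrac{D^\gamma}{2\kappa}\,\dfrac{\eta H^{2\gamma}}{p^2},&pH^{-\gamma}\ll\eta\le c_\varepsilon p.\end{cases}$$

In (1), $1/Y$ is the nuance attention in units of $b_*$. Noise acts as weight decay on the fine-label head and produces the friction term. Under strong friction, the head stays proportional to the nuance attention, so the small factor $b_*$ enters the learning speed twice.

**Comparison with Anonymous (2026).** Theorem 1 contains their Theorem 2 and shows that the order $H^\gamma/p$ fails as soon as $\eta H^\gamma/p\to\infty$. Their Theorem 3 provides $C'_\varepsilon,p_\varepsilon$ such that $Q_\nu\le Q_{\mu,s}/L+\varepsilon$ at all times whenever $C'_\varepsilon p\le\eta\le C'_\varepsilon p_\varepsilon$. Our noise range is therefore optimal up to a constant factor.

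### 3.2 Hallucination Under Non-Uniform Priors

Let $e_{kl}$ denote a standard basis vector of $\mathbb R^{KL}$. Define

$$\varphi_{kl}(n)=\tfrac12|e_{kl}-\bar\rho_k|^2n^2-\langle e_{kl}-\bar\rho_k,\log\rho\rangle\,n.$$

Let $\Theta(\rho)$ be the maximal existence time of

$$n_{kl}'=\rho_{kl}\exp\Big(\sum_{i=1}^K\varphi_{il}(n_{il})+\sum_{j=1}^L\varphi_{kj}(n_{kj})\Big),\qquad n_{kl}(0)=0.\tag{2}$$

Each $\varphi_{kl}$ is bounded below and grows quadratically, so $0<\Theta(\rho)<\infty$. For uniform $\rho$, a Gaussian integral gives $\Theta(\rho)=\Theta_0$.

**Theorem 2 (Non-uniform labels).** *Assume either that*

*(a) $\rho_{kl}$ does not depend on $k$, or that*

*(b) $\rho$ is arbitrary and $M\ge M_0$, for a suitable $M_0=M_0(K,L,T,\rho)$.*

*Fix $\varepsilon,\delta\in(0,1)$ and put $\tau_*=\Theta(\rho)/(pb_*)$. There is $\tau_\varepsilon$ such that, for sufficiently small $p$ and every $0\le\eta\le pH^{-7}$:*

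*(i) the model $\varepsilon$-hallucinates throughout $[\tau_\varepsilon,(1-\delta)\tau_*]$;*

*(ii) $\mathbb E_s[-\log q_y]\le\mathcal H-c_0$ at every $t\ge(1+\delta)\tau_*$, where $c_0>0$ depends only on $K,L,M,T,\rho$;*

*(iii) in case (a), the model $\varepsilon$-solves the problem at every $t\ge(1+\delta)\tau_*$.*

**The plateau ends permanently.** By convexity of $-\log$, an $\varepsilon$-hallucinating model has $\mathbb E_s[-\log q_y]\ge\mathcal H-\varepsilon/\min\rho_{kl}$. For small $\varepsilon$, part (ii) thus excludes any return to hallucination.

**Greedy decoding hallucinates.** By (i) and Markov's inequality, the argmax prediction during the plateau lies in $\{k\}\times\arg\max_j\rho_{kj}$ with probability $1-O(\varepsilon)$. If each class has a unique most common label, greedy accuracy on specified sequences is $\sum_k\max_l\rho_{kl}+O(\varepsilon)$. In the uniform noiseless model, by contrast, both margins are positive and greedy decoding is correct on specified sequences at every $t>0$.

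**Why all labels are learned together.** In case (a), the first nuance to escape lowers the attention score shared by the signal tokens. This raises the attention of every other nuance by a diverging factor, so their remaining delay is $o(\tau_*)$.

## 4 LIMITATIONS AND CONCLUSION

**About the prior.** Outside case (a), we need $M\ge M_0$. There we determine the end of the plateau but do not prove that every label is eventually learned. The noise range of Theorem 2 is smaller than that of Theorem 1 by a power of $H$.

**About the model.** We retain orthonormal patterns and population gradient flow. The results are asymptotic in $\log(1/p)$, and we have not tested their accuracy at moderate $p$.

Within this model, the hallucination plateau has an explicit asymptotic length, and the noise threshold for nuance learning with uniform labels is $\eta\asymp p$.

## A RELATED WORK

**Plateaus and stage-wise learning.** Nichani et al. (2025), Zucchet et al. (2025a), and Sahasrabudhe (2026) study stages in which a model predicts a marginal distribution and ignores a cue. Zucchet et al. (2025b) estimate an initial attention plateau by linearization. Sagitova et al. (2026) study sharp specialization times of attention heads. In the in-context model of Huang et al. (2024), dominant features are learned before rare ones.

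**Origins of the proof ideas.** The closest work is Anonymous (2026). From it we take the model, the attention-suppression mechanism, the signal-only first integral for uniform labels, and the noise damping term. We also adapt its loss-dissipation argument for the transition and its use of an invariant loss sublevel.

Viewing noise as regularization goes back to Bishop (1995), and logarithmic head growth appears in Soudry et al. (2018). Varre et al. (2026) and Vashisht & Ramaswamy (2026) analyze attention concentration under joint training. Our comparisons between attention scores and squared head norms are related to the invariants of Tian et al. (2024).

## B PRELIMINARIES

Constants $c,C>0$ do not depend on $p,\eta,d$. We take $p\le1/2$ and put $\alpha_*=-\log b_*$.

**Dissipation.** The fine label is independent of a general sequence given $k$. Hence

$$\mathcal E:=\mathcal L-(1-p)\mathcal H=(1-p)\mathbb E_g\mathrm{KL}(\bar\rho_k\|q)+p\,\mathbb E_s[-\log q_y]\ge0.$$

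Along the flow,

$$\dot{\mathcal E}=-\|\dot\theta\|^2,\qquad\int_t^{t'}\|\dot\theta\|\le\sqrt{(t'-t)\mathcal E(t)}.\tag{3}$$

In particular, the flow exists for all time. Since $1-x\le-\log x$, once $\mathcal E\le\varepsilon p$ the model $\varepsilon$-solves the problem forever.

**Coordinates.** By symmetry and uniqueness, $v$ and the rows of $W$ stay in the span of the patterns and treat all $\xi_m$ alike. Put

$$A_k=W\mu_k,\quad B_l=W\nu_l,\quad Z=W\xi_m,\qquad\alpha_k=\langle v,\mu_k\rangle,\quad\beta_l=\langle v,\nu_l\rangle,\quad\zeta=\langle v,\xi_m\rangle,$$

and $\chi_k=\alpha_k-\zeta$.

The following quantities always refer to clean inputs. A general sequence has signal attention $a_k=e^{\chi_k}/(e^{\chi_k}+T-1)$ and background attention $\omega_k=1-a_k$. A specified sequence has attention weights

$$(a_{kl},b_{kl},c_{kl})\propto(e^{\alpha_k},e^{\beta_l},(T-2)e^\zeta).$$

The logits are $f_k=a_kA_k+\omega_kZ$ and $f_{kl}=a_{kl}A_k+b_{kl}B_l+c_{kl}Z$. Their softmaxes are $q_k$ and $q_{kl}$, whose masses outside class $k$ are $r_k$ and $r_{kl}$. Set

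$$g_k=(1-p)\rho_k(\bar\rho_k-q_k),\qquad g_{kl}=p\rho_{kl}(e_{kl}-q_{kl}),\qquad G_k=a_k\omega_k\langle g_k,A_k-Z\rangle.$$

When $\eta=0$, the flow is

$$\begin{aligned}
\dot A_k&=a_kg_k+\sum_la_{kl}g_{kl},&\dot\alpha_k&=G_k+\sum_la_{kl}\langle g_{kl},A_k-f_{kl}\rangle,\\
\dot B_l&=\sum_kb_{kl}g_{kl},&\dot\beta_l&=\sum_kb_{kl}\langle g_{kl},B_l-f_{kl}\rangle,\\
M\dot Z&=\sum_k\omega_kg_k+\sum_{k,l}c_{kl}g_{kl},\quad&M\dot\zeta&=-\sum_kG_k+\sum_{k,l}c_{kl}\langle g_{kl},Z-f_{kl}\rangle.
\end{aligned}\tag{4}$$

It conserves the *score sum* $\sum\alpha_k+\sum\beta_l+M\zeta$.

**Noise.** Only the $K+L+M$ noise coordinates in the pattern span matter. All derivatives of softmax are bounded. Thus each input derivative of the sample loss costs at most two powers of $1+\|\theta\|$, and a parameter derivative costs one, up to polynomial factors in the input. Taylor's formula with centered noise gives, for $\eta\le1$,

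$$|\mathcal L-\mathcal L_{\eta=0}|+\|\nabla\mathcal L-\nabla\mathcal L_{\eta=0}\|\le C\eta(1+\|\theta\|)^5.\tag{5}$$

Likewise, noisy and clean predictions differ in expectation by at most $C\sqrt\eta(1+\|\theta\|)^2$. This is $o(1)$ wherever we claim hallucination, so clean predictions suffice for those claims.

**Softmax estimates.** Let $P_k$ be the orthogonal projection onto zero-sum vectors supported on class $k$. Put

$$h_k=P_k\log\rho,\qquad h=\sum_kh_k,\qquad S_k=(e_k-\mathbf 1_K/K)\otimes\mathbf 1_L,\qquad|S|^2=L(K-1)/K.$$

Decompose $A_k=w_kS_k+A_k^\perp$ orthogonally. Let

$$F_k=\mathrm{KL}(\bar\rho_k\|q_k)=-\log(1-r_k)+\mathrm{KL}\big(\bar\rho_k\,\|\,q_k(\cdot\mid k)\big).$$

In every use below, $F_k$ is bounded by (3) and (5). Full support then bounds $P_kf_k$ and $1/(1-r_k)$. Consequently,

$$\begin{gathered}F_k\asymp r_k+|P_kf_k-h_k|^2,\qquad|g_k|\asymp r_k+|P_kf_k-h_k|,\\|(I-P_k)g_k|\le Cr_k,\qquad\langle g_k,S_k\rangle=(1-p)\rho_kr_k.\end{gathered}\tag{6}$$

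Jensen's inequality and convexity of cross-entropy give, respectively,

$$r_k\ge c\,e^{-\langle f_k,S_k\rangle/|S|^2},\qquad\langle g_k,f_k-f\rangle\le\mathrm{KL}(\bar\rho_k\|\mathrm{Softmax}f)\quad\text{for all }f.\tag{7}$$

**Two identities.** Define

$$V=\tfrac12\sum_k|P_kA_k-h_k|^2+\tfrac M2|Z-h|^2,\qquad\Xi=M\zeta-\tfrac M2|Z-h|^2.$$

Substituting (4) gives

$$\begin{aligned}\dot V={}&\sum_k\big[\langle g_k,P_kf_k-h_k\rangle+\omega_k\langle(I-P_k)g_k,Z-h\rangle\big]\\&+\sum_{k,l}\langle g_{kl},a_{kl}(P_kA_k-h_k)+c_{kl}(Z-h)\rangle,\end{aligned}\tag{8}$$

$$\dot\Xi=-\sum_k\omega_k\langle g_k,f_k-h\rangle-\sum_{k,l}c_{kl}\langle g_{kl},f_{kl}-h\rangle.\tag{9}$$

## C THE SIGNAL-LEARNING PHASE

**Strategy.** We first show that a reference flow concentrates attention on every signal. The actual flow follows it for a long fixed time. A stability argument then gives exact asymptotics almost up to time $1/p$.

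### C.1 The reference flow

In case (a), which includes the uniform prior, the reference flow is (4) with $p=0$. In case (b), we also set $1/M=0$. This freezes $Z$ and $\zeta$ at zero and gives $\gamma=2$.

**Lemma C.1.** *Along the reference flow, $Z$ is bounded, $|A_k|\to\infty$, and $e^{\chi_k}\sim(T-1)|A_k|^2/\gamma$.*

*Proof.* In case (b), $\dot\chi_k=\omega_k\langle\dot A_k,A_k\rangle$, so

$$\chi_k+\frac{e^{\chi_k}-1}{T-1}=\frac{|A_k|^2}2.$$

Hence $a_k\ge1/T$. By (6) and (7), $\dot w_k\ge ce^{-w_k}$, and the claim follows.

In case (a), symmetry lets us drop $k$ from scalar quantities. We have $\chi=2\alpha/\gamma$, $\langle Z,S_k\rangle=0$, and $\dot w\asymp ar$. Restricting the identity $\sum\dot A_k+M\dot Z=\sum g_k$ to class $k$ gives

$$|g_k|\le C(\|\dot\theta\|+r).\tag{10}$$

*The excess loss vanishes.* Suppose it does not. Since $\int_0^\infty\|\dot\theta\|^2<\infty$, equations (6) and (10) give $r\ge c$ outside a set of finite measure. Hence $\int_0^ta\le C(1+w)$. By (7) with $f=0$,

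$$\tfrac{d}{dt}\big(\alpha-\tfrac12|A_k|^2\big)=-a\langle g_k,f_k\rangle\ge-Ca.$$

Thus $\alpha\ge cw^2-C(1+w)\ge-C$. Then $\dot w\ge c$ on a set of infinite measure, a contradiction. So $F_k\to0$, and (7) gives $aw\to\infty$.

*The coarse component dominates.* By (7),

$$\tfrac{d}{dt}\Big(\tfrac12\sum|A_k^\perp-h|^2+\tfrac M2|Z-h|^2\Big)=\sum\langle g_k,f_k-awS_k-h\rangle\le Ce^{-aw}\le Cr.$$

On the other hand, $\frac d{dt}w^2\asymp awr$. Therefore $|A_k^\perp|+|Z|=o(w)$.

*Attention concentrates.* Let $\Gamma=\alpha-\frac12|P_kA_k-h_k|^2$. Splitting $g_k$ with $P_k$ gives

$$\dot\Gamma=(1+o(1))|S|^2\omega w\dot w-a\langle g_k,P_kf_k-h_k\rangle.$$

By (6) and (10), the last term is $O(\|\dot\theta\|^2+a^2r^2+a\omega r^2)$. The first two summands are integrable, and the third is $o(\omega w\dot w)$. Hence some $\tilde\Gamma=\Gamma+o(1)$ satisfies

$$\dot{\tilde\Gamma}=(1+o(1))|S|^2\omega w\dot w.\tag{11}$$

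In particular, $\alpha\ge\Gamma\ge-C$. So $a\ge c$ and $\int|g_k|^2<\infty$.

Since $\omega\le Ce^{-2\tilde\Gamma/\gamma}$, integrating (11) gives $e^{\tilde\Gamma/\gamma}\le Cw$ for large $t$. Thus

$$\omega r\le C\dot{\tilde\Gamma}/w\le Ce^{-\tilde\Gamma/\gamma}\dot{\tilde\Gamma},$$

which is integrable. By (8), $\dot V\le C\sum|g_k|^2+C\omega r\sqrt V$, so $V$ is bounded. Hence $Z$ is bounded and $\alpha=\tilde\Gamma+O(1)$.

If $\tilde\Gamma$ were bounded, then $\omega\ge c$, contradicting (11) and $w\to\infty$. Therefore $a\to1$, $P_kA_k\to h_k$, and $\alpha=\tilde\Gamma+o(1)$. Integrating (11) once more gives $e^\chi\sim(T-1)|S|^2w^2/\gamma$. □

### C.2 The warm-up

**Lemma C.2.** *Assume (a) or (b) and $\eta\le p$. Put $t_0=e^{-\sqrt H}/p$. For a fixed $\tau_\varepsilon$, the model $\varepsilon$-hallucinates on $[\tau_\varepsilon,t_0]$. At $t_0$,*

$$A_k=HS_k+O(\sqrt H),\quad|Z|\le C,\quad e^{\chi_k}\sim DH^2,\quad\alpha_k=\alpha_*+o(1),\quad\mathcal E\le C/t_0.$$

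*Moreover, $B_l$, $\beta_l$ and the score sum are $O(H^{-n})$ for every $n$.*

*Proof.* While $\|\theta\|\le H^2$, the loss and vector field differ from those at $p=\eta=0$ by $O(pH^{10})$. Over $[0,t_0]$, this error integrates to $O(H^{-n})$ for every $n$, even after multiplication by a power of $H$. This gives the last assertion, and we suppress such errors below.

Write $\Lambda=\log t$ and $\hat\chi_k=\chi_k-\log(D\Lambda^2)$. We choose a large time $t_\circ$, then $M_0$ in case (b), and finally a small $p$. By continuous dependence, the actual flow is as close as desired to the reference flow on $[0,t_\circ]$. On that interval, Lemma C.1 gives

$$a_k\ge c,\qquad|Z|\le C,\qquad\omega_k|A_k|\le C.\tag{12}$$

These constants, and those below, are independent of $t_\circ$ and, in case (b), of $M$. After $t_\circ$, stop at the first violation of

$$|\hat\chi_k|\le1,\qquad|Z-Z(t_\circ)|\le1,\qquad\|\theta\|\le H^2.$$

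*Loss.* Since $a_k\ge c$, equations (4) and (6) give $\dot{\mathcal E}\le-c(\mathcal E-O(pH^{10}))_+^2$. Hence $\mathcal E\le C/(1+t)$. By (3),

$$\int_t^{2t}\Big(\|\dot\theta\|+\sum|g_k|\Big)\le C.\tag{13}$$

It follows that $\|\theta\|\le C\log(2+t)$. After $t_\circ$ we have $\omega_k\le C\Lambda^{-2}$, so (12) persists. Summing (13) over dyadic intervals gives $|Z-Z(t_\circ)|\le C/\log t_\circ$.

*Heads.* By (6), (7) and (12),

$$\tfrac d{dt}\tfrac12|A_k^\perp-h_k|^2=\langle g_k,f_k-a_kw_kS_k-h_k\rangle-\omega_k\langle g_k,Z-h_k\rangle\le C|g_k|.$$

Thus $|A_k^\perp|^2\le C\log(2+t)$. Together with (12), this gives

$$ce^{-w_k}\le\dot w_k\le e^{-w_k+C\sqrt{\log(2+t)}}.$$

Integration yields $A_k=\Lambda S_k+O(\sqrt\Lambda)$ for $t\ge e$. By Lemma C.1, we can therefore make $\hat\chi(t_\circ)$ arbitrarily small.

*Scores.* Define $E_k$ by

$$\int_0^ta_k\langle g_k,A_k-Z\rangle=\tfrac12|S|^2\Lambda^2+E_k.$$

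The left side is $\frac12|A_k|^2+O(\Lambda)$, so $|E_k|\le C\Lambda^{3/2}$. After $t_\circ$, we also have $|\dot\omega_k|\le C\Lambda^{-3}\sum|g_j|$. Integration by parts and (13) give

$$\Big|\int_t^{t'}\omega_k\,dE_k\Big|\le C(\log t)^{-1/2}.$$

By the definition of $D$,

$$d\alpha_k=\gamma a_ke^{-\hat\chi_k}\,d\log\Lambda+\omega_k\,dE_k.$$

Put $\mathsf G=I+\mathbf 1\mathbf 1^\top/M$, so that $d\chi=\mathsf G\,d\alpha$ and $\gamma\mathsf G\mathbf 1=2\cdot\mathbf 1$. Then

$$d\hat\chi=\gamma\mathsf G(e^{-\hat\chi}-\mathbf 1)\,d\log\Lambda+d\mathsf e,\qquad|\mathsf e(t')-\mathsf e(t)|\le C(\log t)^{-1/2}\quad(t'\ge t).$$

The Jacobian at zero is $-\gamma\mathsf G$, which is negative definite uniformly in $M$. Normalize $\mathsf e$ to vanish at the starting time. Near zero,

$$\frac{d|\hat\chi-\mathsf e|}{d\log\Lambda}\le-c|\hat\chi-\mathsf e|+C|\mathsf e|.$$

For large $t_\circ$, this keeps $\hat\chi$ small, so no stopping condition is met. Restarting the estimate at $\Lambda=\sqrt H$ gives $\hat\chi(t_0)=o(1)$. The score sum then gives $\alpha_k(t_0)=\alpha_*+o(1)$.

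Finally, $F_k\le C/t$, $b_{kl}\le C\Lambda^{-\gamma}$, and $\omega_k,c_{kl}\le C\Lambda^{-2}$. For large fixed $\tau_\varepsilon$, both $P_kf_k$ and $P_kf_{kl}$ are thus close to $h_k$ on $[\tau_\varepsilon,t_0]$, and all coarse margins exceed $\Lambda/2$. This proves hallucination. □

## D PROOF OF THEOREM 1

**Strategy.** We keep the one noise term that matters and derive an integral equation whose estimates are uniform in $\lambda$. A geometric sum controls the time near its singularity. Loss dissipation then controls the transition. In this section, $\tau_*=\Theta_\lambda/(pb_*)$.

### D.1 The limiting equation

Measure time in (1) in units of $1+\lambda$. Two integrations give

$$Y(s)=1-\int_0^s\frac{\mathsf K_\lambda(s-x)}{Y(x)}\,dx,\qquad\mathsf K_\lambda(s)=\kappa\frac{1+\lambda}\lambda\Big(1-e^{-\lambda(1+\lambda)s/(KL)}\Big),\tag{14}$$

with $\mathsf K_0(s)=\kappa s/(KL)$. The kernel is increasing and satisfies

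$$c\min(s,1)\le\mathsf K_\lambda(s)\le C(1+s)$$

uniformly in $\lambda$. Thus $Y$ decreases and vanishes at a time in $[c,C]$. This proves $\Theta_\lambda\asymp1+\lambda$.

If $Y(s_0)=y_0$, then $Y(s_0+x)\le y_0-cx^2/y_0$ for $x\le1$. For small $y_0$, the remaining time is therefore at most $Cy_0$. Above level $y_0/2$, Gronwall's inequality makes (14) stable under additive perturbations, uniformly in $\lambda$. These two facts also show that $\Theta_\lambda$ is continuous.

As $\lambda\to\infty$, the kernel tends boundedly to $\kappa$, whose solution is $\sqrt{1-2\kappa s}$. Hence $\Theta_\lambda\sim\lambda/(2\kappa)$. At $\lambda=0$, we have $KL(Y')^2=2\kappa\log(1/Y)$. The value of $\Theta_0$ follows from $\int_0^1(\log(1/Y))^{-1/2}dY=\sqrt\pi$.

### D.2 Scalar equations

Work on $[t_0,H^5/p]$, and note that $\tau_*\le CH^{2\gamma}/p=o(H^5/p)$. By (3), $\|\theta\|\le p^{-o(1)}$ on this interval.

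The entries of each column of $W$ sum to zero. Label symmetry therefore gives

$$A_k=w_\mu S_k,\qquad B_l=w\,\mathbf 1_K\otimes(e_l-\mathbf 1_L/L),\qquad Z=0,$$

and the scores do not depend on labels. Write $a,\omega$ for the general attention weights and $a_s,b,c_s$ for the specified ones. Put

$$u=bw,\quad A_2=a^2+\frac{\omega^2}{T-1},\quad\ell_n(x)=\log(1+(n-1)e^{-x}),\quad\mathsf r_n=-\ell_n',\quad r_0=1-\frac1L.$$

Noise in the directions $\nu_l-\nu_j$ is independent of attention, because these directions are orthogonal to $v$. At $w=0$, it follows that $-\partial_w\mathcal L$ equals $pr_0$ times the mean nuance attention. Thus $w\ge0$ always.

The output softmax factors into coarse and fine parts. We claim that, in both value and gradient,

$$\mathcal E=(1-p)\ell_K(aw_\mu)+p\ell_K(a_sw_\mu)+p\ell_L(u)+\tfrac12r_0\eta w^2A_2+O(p^{3/2}).\tag{15}$$

To see this, expand to fourth order in the noise. The correction to the clean loss is $\eta/2$ times its mean input Laplacian, with remainder at most $p^{2-o(1)}$. There are three contributions.

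- Specified sequences carry an extra factor $p$.
- Every derivative of the general coarse loss is at most $\mathsf r_K(aw_\mu)\,p^{-o(1)}\le p^{1-o(1)}$, by Lemma C.2 and (5).
- On a clean general sequence, the fine logits vanish. The fine loss averaged over $l$ has zero logit gradient and Hessian $(I-\mathbf 1\mathbf 1^\top/L)/L$. Its input Laplacian is therefore $r_0w^2A_2$.

This proves (15). Up to errors $O(p^{3/2})$, the flow is

$$\begin{aligned}L(K-1)\dot w_\mu&=(1-p)a\,\mathsf r_K(aw_\mu)+pa_s\mathsf r_K(a_sw_\mu),\\K(L-1)\dot w&=pb\,\mathsf r_L(u)-r_0\eta A_2w,\\K\dot\alpha&=G-N-a_sJ+(1-a_s)\psi,\\L\dot\beta&=(1-b)J-b\psi,\\M\dot\zeta&=-G+N-c_sJ-c_s\psi,\end{aligned}\tag{16}$$

where

$$G=(1-p)a\omega w_\mu\mathsf r_K(aw_\mu),\qquad J=pu\,\mathsf r_L(u),$$

$$\psi=pa_sw_\mu\mathsf r_K(a_sw_\mu),\qquad N=r_0\eta w^2a\omega\Big(a-\frac\omega{T-1}\Big).$$

We suppress errors $O(p^{1+c})$, whose integrals are smaller than every power of $1/H$. Since $w_\mu\ge H/2$, these errors include all specified coarse terms whenever $a_s\ge c$. The score sum gives

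$$M\chi=(K+M)\alpha+L\beta+o(1).\tag{17}$$

### D.3 The length of the plateau

Put $U=b(1+w)$ and $u_0=\varepsilon/(32T)$. Let $\tau_0$ be the first time after $t_0$ at which $U=u_0$. The following estimates hold until $\min(\tau_0,H^5/p)$.

**Bounds on the scores.** While $\chi\ge0$, we have $a_s\ge1/(2T)$, so $\beta$ is nondecreasing up to $o(1)$. Also, $b\le u_0$ implies $\alpha\ge\beta+\log16$. Equation (17) then gives $\chi>2$, so the condition $\chi\ge0$ persists. Both coarse margins are at least $cH$, and $0\le u\le u_0$. Together with Lemma C.2, this proves (i) once the bound on $\tau_0$ below is established.

For every fixed $R$,

$$\int G\,\mathbf 1\{\chi\ge\chi(t_0)-R\}\,dt=o(1).\tag{18}$$

Indeed, $\omega\le CH^{-2}$ on this set. While $w_\mu\le H+10\log H$, the bound $G\le C\omega w_\mu\dot w_\mu$ contributes $O(H^{-1/2})$. For larger $w_\mu$, we have $G\le CpH^{-11}$.

When $\chi\ge\chi(t_0)$, we have $N\ge0$ and $a_s/K\ge c_s/M$, so $\dot\chi\le CG$. Hence $\chi\le\chi(t_0)+o(1)$. By (17),

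$$\alpha\le\alpha_*+o(1),\qquad b\ge cb_*e^\beta.\tag{19}$$

**Convergence.** Set

$$s=\frac{pb_*(t-t_0)}{1+\lambda},\qquad\hat w=(1+\lambda)w,\qquad\hat Y=b_*e^{\alpha-\beta}.$$

Fix a small $y_0$, and consider bounded $s$ until $\hat Y$ falls to $y_0/2$. Then $\alpha\ge\alpha_*-C$, and (17) gives $\chi\ge\chi(t_0)-C$. Thus $b=(1+o(1))b_*/\hat Y$ and $A_2=1-o(1)$.

The inequality $KL\dot w\le Cpb_*-\eta w/2$ bounds $\hat w$ uniformly in $\lambda$. Consequently $u=o(1)$, $\int J\le C$, and $\int N=O(H^{-2})$. Equations (16) and (18) now give

$$\hat Y=1-\kappa\int_0^s\hat w+o(1),\qquad\frac{KL}{(1+\lambda)^2}\hat w'=\frac1{\hat Y}-\frac\lambda{1+\lambda}\hat w+o(1),$$

and $\beta=\frac K{K+L}\log(1/\hat Y)+o(1)$. Since $\hat w(0)=o(1)$, variation of constants shows that $\hat Y$ solves (14) up to $o(1)$.

Let $t_1$ be the training time at which the exact solution of (14) equals $y_0$. Section D.1 gives

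$$|t_1/\tau_*-1|\le Cy_0+o(1),\qquad\sup_{[t_0,t_1]}U=o(1),\qquad\beta(t_1)=\tfrac K{K+L}\log(1/y_0)+o(1).\tag{20}$$

On $[t_0,t_1]$, we also have $\eta w^2=o(p)$ and $\omega\le CH^{-2}$. Integrating $\dot w_\mu\ge ce^{-w_\mu}$ shows that the general coarse loss at $t_1$ is $O(1/t_1)=o(p)$. Hence

$$\mathcal E(t_1)\le p(\log L+o(1)).\tag{21}$$

**The remaining time.** Suppose that $\beta$ has reached a level $j\ge1$. By (19), thereafter $b\ge b_j:=cb_*e^j$, and

$$K(L-1)\dot w\ge c_1pb_j-\eta w.$$

Within time $C/(pb_j)$, the head reaches $\bar w_j=\min\{1,c_1pb_j/(2\eta)\}$ and stays above it. Here $\bar w_j=1$ if $\eta=0$. Then $\dot\beta\ge cpb_j\bar w_j$. So either $\tau_0$ occurs or $\beta$ reaches $j+1$ within total time

$$C\Big(\frac1{pb_j}+\frac\eta{p^2b_j^2}\Big)\le Ce^{-j}\tau_*.$$

These constants do not depend on $y_0$. Since $b\le1$, only finitely many levels can be crossed. Summing from $j=\beta(t_1)$ gives

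$$0<\tau_0-t_1\le Cy_0^{K/(K+L)}\tau_*.$$

Letting $p\to0$ and then $y_0\to0$ proves $\tau_0\sim\tau_*$. Equation (20) also shows that $\beta(\tau_0)\to\infty$. Since $\alpha\ge\beta$, equation (17) gives $\chi(\tau_0)\to\infty$.

### D.4 The transition

**A loss gap.** Consider the last crossing of $U$ from $u_0/2$ to $u_0$, ending at $\tau_0$. If $w\ge1$, then $\dot\beta\ge cp$. If $w\le1$, then $b\ge u_0/4$, so $\dot w\ge cp$ provided $\eta/p$ is small enough.

Since $\log U$ is Lipschitz in $\theta$, the crossing has length at least $c$. It therefore dissipates at least $cp$. By (21),

$$\mathcal E(\tau_0)\le p(\log L-c_2)$$

for some $c_2>0$. Equation (15) then keeps $u$ above a constant $u_->0$ for the rest of our time interval.

**Upper bound.** Let $\tau_1$ be the first time at which $\mathcal E\le\varepsilon p$. Consider the window $[\tau_0,\tau_0+C_2/p]$, where $C_2$ is fixed below. By (3), the parameters move by at most $C\sqrt{C_2}$. Hence $a=1-o(1)$, and the specified coarse terms remain negligible.

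Before $\tau_0$,

$$K(L-1)w\dot w\le r_0(pu_0-\eta w^2/T)+o(p),$$

so $\eta w^2\le\varepsilon p/16$. If $\eta/p$ is small in terms of $C_2$, then $\eta w^2\le\varepsilon p/4$ throughout the window.

Choose $u_+$ with $\ell_L(u_+)=\varepsilon/4$. While $\mathcal E>\varepsilon p$, equation (15) leaves three possibilities.

- If $\ell_K(aw_\mu)\ge\varepsilon p/4$, then $\dot w_\mu\ge cp$.
- If $u\in[u_-,u_+]$ and $b\le1/2$, then $\dot\beta\ge cp$.
- If $u\in[u_-,u_+]$ and $b>1/2$, then $w\le2u_+$, so $\dot w\ge cp$ for small $\eta/p$.

Thus $-\dot{\mathcal E}\ge c_3p^2$, with $c_3$ independent of $C_2$. Choose $C_2>(\log L)/c_3$, then $c_\varepsilon$, and finally $p$ small. This gives $\tau_1\le\tau_0+C_2/p$ and proves (ii).

**Lower bound.** Equation (15) gives $\mathcal E(\tau_0)>\varepsilon p$. At $\tau_1$, the inequality $\ell_L(u)\ge\log L-u$ gives $u\ge\log L-\varepsilon-o(1)>1/4$. So $\log U$ has increased by a fixed amount, and (3) gives $\tau_1-\tau_0\ge c/p$. □

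## E PROOF OF THEOREM 2

**Strategy.** Before its blow-up, system (2) describes the rescaled flow. Afterward, a learned nuance may take almost all the attention and cause coarse errors. We control those errors and show that the signal scores cannot rebound.

Throughout the argument, $\|\theta\|\le CH$ and $t\le CH^\gamma/p$. By (5), noise changes the loss and vector field by $O(pH^{-2})$. This is $o(p)$ pointwise and integrates to $o(1)$. We suppress it in the equations below.

### E.1 The plateau

**Lemma E.1.** *Fix $0<s_1<\Theta(\rho)$ and put $t_1=s_1/(pb_*)$. Uniformly on $[t_0,t_1]$, with $n_{kl}$ evaluated at $s=pb_*t$,*

$$\begin{gathered}B_l=\sum_kn_{kl}(e_{kl}-\bar\rho_k)+o(1),\qquad\beta_l=\sum_k\varphi_{kl}(n_{kl})+o(1),\\\alpha_k=\alpha_*-\sum_l\varphi_{kl}(n_{kl})+o(1).\end{gathered}\tag{22}$$

*Moreover, $A_k=HS_k+o(H)$, both $Z$ and $\zeta$ move by $o(1)$, and $q_k,q_{kl}=\bar\rho_k+o(1)$. Finally, $\mathcal E(1/p)\le Cp$ and $\mathcal E(t_1)\le p(\mathcal H+o(1))$.*

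*Proof.* Stop if an error in (22) reaches one, if $Z$ or $\zeta$ moves by one, or if $|A_k-HS_k|=H/10$. Until then,

$$\omega_k,c_{kl}\le CH^{-2},\qquad b_{kl}=(1+o(1))e^{\beta_l-\alpha_k}=O(b_*),\qquad r_{kl}\le e^{-cH}.$$

Loss monotonicity gives $F_k=o(1)$. Hence $P_kA_k=h_k+o(1)$ and $q_k,q_{kl}=\bar\rho_k+o(1)$.

The equation for $A_k$, and its inner product with $S_k$, give

$$|g_k|\le C\|\dot\theta\|+Cp,\qquad r_k\le C\|\dot\theta\|.\tag{23}$$

For the second bound we used $\langle g_{kl},S_k\rangle\ge0$. It follows that $\dot{\mathcal E}\le-c(\mathcal E-Cp)_+^2$, so $\mathcal E\le C/t+Cp$.

By (3), the path length on $[t_0,1/p]$ is $O(\sqrt H)$, summing over dyadic intervals. After $1/p$, it is $O(H^{\gamma/2})$. Both are $o(H)$, so $A_k=HS_k+o(H)$. By (6),

$$|G_k|\le C\omega_k(Hr_k+|g_k|).\tag{24}$$

Equations (23) and (24) show that $G_k$, and all terms in $\dot Z$ and $\dot\zeta$, have absolute integral $o(1)$.

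Put $x_{kl}=\rho_{kl}e^{\beta_l-\alpha_k+\alpha_*}$ and $j_{kl}=x_{kl}\langle e_{kl}-\bar\rho_k,B_l-h_k\rangle$. Up to errors of integral $o(1)$, the remaining equations in time $s$ are

$$B_l'=\sum_kx_{kl}(e_{kl}-\bar\rho_k),\qquad\beta_l'=\sum_kj_{kl},\qquad\alpha_k'=-\sum_lj_{kl}.$$

The vectors $e_{kl}-\bar\rho_k$ have disjoint supports for different $k$. Setting $n_{kl}=\int x_{kl}$ in the exact system therefore gives $j_{kl}=\frac d{ds}\varphi_{kl}(n_{kl})$, and hence (2). Gronwall's inequality proves (22) and excludes every stopping condition.

Finally, (6) and (23) give $\int_{1/p}^{t_1}F_k=O(H^{\gamma/2})$. The time average of $F_k$ is thus $o(p)$. The specified loss is $\mathcal H+o(1)$, so monotonicity gives the bound on $\mathcal E(t_1)$. □

Lemmas C.2 and E.1 prove part (i).

### E.2 Bounds beyond the plateau

Let $z_{kl}=1-\sum_iq_{kl}(i,l)$ be the mass on incorrect fine labels, and put

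$$U=\max_{k,l}b_{kl}(1+|P_kB_l|).$$

In case (a), let $\mathcal I=[1/p,2\tau_*]$. In case (b), stop this interval when $U$ first equals $1/2$.

**Lemma E.2.** *Fix $R\ge0$. If $t_1\in\mathcal I$ and $\alpha_k(t_1)\le\alpha_*-R$, then for every $l$,*

$$\int_{\mathcal I\cap[t_1,\infty)}z_{kl}\,dt\le(Ce^{-R}+o(1))\tau_*,\tag{25}$$

*where $C$ does not depend on $R$. Also, $\int_{\mathcal I}(r_{kl}+F_k/p)\,dt=o(\tau_*)$ for all $k,l$. In case (b), $\|\dot\theta\|\ge cp$ whenever $t\in\mathcal I$ and $U\ge1/4$.*

*Proof.* On $\mathcal I$, we have $\mathcal E\le Cp$, and the path length is $O(H^{\gamma/2})$. Consequently,

$$A_k=HS_k+o(H),\qquad|B_l|,|Z|\le CH^{\gamma/2},\qquad F_k\le Cp,\qquad q_{kl}(k,l)\ge c.$$

Since $r_k\le Cp$, the first inequality in (7) forces $\omega_k=o(1)$. Hence $c_{kl}\le C\omega_ka_{kl}$, and (23) still holds. Thus

$$\int r_k+\int F_k\le CH^{\gamma/2},\qquad\int|g_k|\le CH^\gamma.\tag{26}$$

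Put $\iota=(2-\gamma)/8$. We argue until the first violation of

$$V\le V(1/p)+1,\quad\zeta\le-2\iota\log H,\quad\alpha_k,\beta_l\ge-\iota\log H,\quad\alpha_k\le(\gamma+\iota)\log H.\tag{27}$$

These inequalities are strict initially, because $\zeta(1/p)=-8\iota\log H+O(1)$. Under (27), $Z$ is bounded, $c_{kl}\le b_{kl}$, and

$$|P_kA_k-h_k|\le C(\omega_k+\sqrt p).\tag{28}$$

**Step 1: The score equations.** Define

$$m_{kl}=\int_{1/p}^tp\rho_{kl}b_{kl}z_{kl},\qquad\bar m_{kl}=\int_{1/p}^t\mathbf 1\{b_{kl}\le1/2\}\,dm_{kl}.$$

In case (a), symmetry makes $B_l(i,j)$ and $Z(i,j)$ independent of $i$. Comparing the same fine label across classes gives

$$r_{kl}\le Ke^{-a_{kl}H/2}.\tag{29}$$

In case (b), $b_{kl}\le1/2$ gives $a_{kl}\ge1/3$ and $r_{kl}\le e^{-H/4}$.

In both cases, integrating the equation for $B_l$ gives

$$B_l(k,l)=m_{kl}+o(1),\qquad-m_{kl}-o(1)\le B_l(k,j)\le o(1)\quad(j\ne l).\tag{30}$$

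In particular, $m_{kl}\le CH^{\gamma/2}$. Apply the identity

$$\langle g_{kl},f\rangle=p\rho_{kl}\sum_{i,j}q_{kl}(i,j)\big(f(k,l)-f(i,j)\big)$$

to $B_l$, $Z$ and $A_k$. For $B_l$ and $Z$, the terms with $j=l$ vanish in case (a). All terms with $i\ne k$ are negligible in case (b). For $A_k$, differences within class $k$ are bounded, and differences across classes are $(1+o(1))H$.

Substituting in (4), we obtain $\tilde m_{kl}\in[m_{kl}-1,2m_{kl}+1]$ and $\psi_{kl}\asymp pHa_{kl}r_{kl}$ such that

$$\begin{aligned}\dot\beta_l&=\sum_k\big[(1-b_{kl})(\tilde m_{kl}+O(1))\dot m_{kl}-b_{kl}\psi_{kl}\big],\\\dot\alpha_k&=G_k+\sum_l\big[-a_{kl}(\tilde m_{kl}+O(1))\dot m_{kl}+(1-a_{kl})\psi_{kl}\big].\end{aligned}\tag{31}$$

The factor $\tilde m_{kl}+O(1)$ is at least $m_{kl}/2$ once $m_{kl}\ge C$. Before that, its total contribution is bounded. By (29), $\psi_{kl}$ has integral $o(1)$ over the times when $a_{kl}\ge H^{-1+\iota}$. In case (b), it is negligible throughout.

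**Step 2: Large nuance attention.** The event $b_{kl}>1/2$ occurs only in case (a), and then for all $k$ together. On it, (30) and $q_{kl}(i,j)\le q_{kl}(k,j)$ give $z_{kl}\le Ce^{-m_{kl}/2}$. Splitting at $m_{kl}=8\log H$ yields

$$\int_{b_{kl}>1/2}(1+m_{kl})\,dm_{kl}\le C\log^2H.\tag{32}$$

On this event, (31) gives $\psi_{kl}\le C|\dot\beta_l|+C(1+m_{kl})\dot m_{kl}$. Elsewhere $a_{kl}\ge1/3$. The path-length bound therefore gives

$$\int\psi_{kl}\le CH^{\gamma/2}.\tag{33}$$

**Step 3: Lower bounds on nuance scores.** While $\beta_l\le\frac\gamma2\log H$, (27) gives $a_{kl}\ge cH^{-1+3\iota}$, so $\psi_{kl}$ is negligible. Integrate (31) from the last visit to that level, or from $1/p$ if there was none. This gives

$$\beta_l\ge\min\Big\{\tfrac18\sum_k\bar m_{kl}^2,\ \tfrac\gamma2\log H\Big\}-C.$$

Since $\bar m_{kl}\le CH^{\gamma/2}$, we conclude that

$$\beta_l\ge-C,\qquad\int e^{-\beta_l}\,d\bar m_{kl}\le C.\tag{34}$$

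**Step 4: The background.** Let $\Omega=\sum\omega_ka_{kl}|g_{kl}|$. We have $|g_{kl}|\le Cp(z_{kl}+r_{kl})$ and $\omega_ka_{kl}\le Te^{\zeta-\beta_l}b_{kl}$. Equations (32)–(34) give

$$\int\Omega\le CH^{-2\iota}\log^2H+CH^{\gamma/2-1}=o(1).$$

By (6),

$$\langle g_k,f_k-h\rangle=(1+o(1))\rho_kHr_k+O(\sqrt p\,|g_k|).$$

The bound $q_{kl}(k,l)\ge c$ gives $-\langle g_{kl},f_{kl}\rangle\le C|g_{kl}|$. Hence (9) implies

$$\dot\Xi\le-cH\sum\omega_kr_k+C\Omega+C\sqrt p\sum|g_k|.$$

The last two terms have integral $o(1)$. Since $Z$ is bounded and $\zeta$ moves by $O(H^{\gamma/2})$, we obtain

$$\zeta(t')\le\zeta(t)+C\quad(t'\ge t),\qquad\int\omega_kr_k=o(1).\tag{35}$$

Equations (8), (26) and (28) now show that $V$ changes by $o(1)$.

**Step 5: Lower bounds on signal scores.** In case (b), $b_{kl}\le1/2$ gives $\alpha_k\ge\beta_l-\log T\ge-C$.

In case (a), write $\alpha$ for the common signal score, and suppose that $\alpha\le\bar\alpha$ on $[t,t']$. When $\beta_l\ge\bar\alpha+2\log\log H$, we have $1-b_{kl}\le C/\log^2H$. By (31) and (32),

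$$\beta_l(t')\le\max\{\beta_l(t),\ \bar\alpha+2\log\log H\}+C.\tag{36}$$

Taking $\bar\alpha=(\gamma+\iota)\log H$ gives $\beta_l\le(\gamma+2\iota)\log H$.

Next apply (36) with $\bar\alpha=0$ to an excursion of $\alpha$ below zero. By (34), each $\beta_l$ increases by at most $2\log\log H+C$. By (35), $\zeta$ increases by at most $C$. Conservation of the score sum gives $\alpha\ge-C\log\log H$.

**Step 6: Signal scores cannot rebound.** Consider the times when $\alpha_k\ge\alpha_*-R$. By (35), $\omega_k\le Ce^RH^{-2}$ there. Equations (24) and (26) show that $|G_k|$ has integral $o(1)$ over these times.

The same holds for $\psi_{kl}$, because in case (a) Step 5 gives $a_{kl}\ge ce^{-R}H^{-2\iota}\ge H^{-1+\iota}$. Integrating (31) yields

$$\alpha_k(t')\le\max\{\alpha_k(t),\ \alpha_*-R\}+C\qquad(t'\ge t),\tag{37}$$

with $C$ independent of $R$ for sufficiently small $p$.

Steps 3–6, with $R=0$, strictly improve every inequality in (27). All the estimates therefore hold throughout $\mathcal I$.

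**Step 7: The assertions.** When $b_{kl}\le1/2$, we have $b_{kl}\ge\frac13e^{\beta_l-\alpha_k}$. Integrating over $\mathcal I\cap[t_1,\infty)$ and using (32), (34) and (37),

$$p\int z_{kl}\,dt\le C\int\frac{dm_{kl}}{b_{kl}}\le C\log^2H+\frac{Ce^{-R}}{b_*}.$$

This proves (25).

In case (a), Step 5 and (27) give $a_{kl}\ge cH^{-\gamma-3\iota}$. By (33), $\int r_{kl}\le CH^{\gamma-\iota}/p=o(\tau_*)$. In case (b), this follows from $r_{kl}\le e^{-H/4}$. The bound on $F_k$ follows from (26).

Finally, in case (b), $U\le1/2$ bounds $P_kf_{kl}$, so $z_{kl}\ge c$. By (4), (30) and (31),

$$\dot\beta_l+C\sum_k\dot B_l(k,l)\ge cp\sum_kb_{kl}(1+|P_kB_l|)-o(p).$$

This proves the speed bound. □

### E.3 The end of hallucination

As $s\uparrow\Theta(\rho)$, some $n_{kl}$ diverges, while every $\varphi_{kj}$ is bounded below. For any fixed $R$, Lemma E.1 therefore provides $t_1<\tau_*$ and a class $k$ such that

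$$\alpha_k(t_1)\le\alpha_*-R,\qquad\sup_{[1/p,t_1]}U=o(1),\qquad\mathcal E(t_1)\le p(\mathcal H+o(1)).$$

**Case (b).** We have $z_{kl}\ge c$ on $\mathcal I$. For large $R$, (25) forces $U$ to reach $1/2$ before $(1+\delta)\tau_*$. Since $\log U$ is Lipschitz, its last crossing from $1/4$ to $1/2$ has length at least $c$. By Lemma E.2, the speed is at least $cp$, so this crossing dissipates at least $cp$. These constants do not depend on $R$. Loss monotonicity proves (ii).

**Case (a).** By symmetry, the bound on $\alpha_k(t_1)$ holds for every $k$. Since $q_{kl}(k,l)\ge c$, on $\mathcal I$ we have

$$\mathcal E/p\le C\sum_{k,l}(z_{kl}+r_{kl}+F_k/p)+o(1).$$

Integrate over $[\tau_*,(1+\delta)\tau_*]$. Lemma E.2 and loss monotonicity give

$$\mathcal E\big((1+\delta)\tau_*\big)\le\frac p\delta\big(Ce^{-R}+o(1)\big).$$

Choose $R$ large and then $p$ small, so that the right side is at most $p\min\{\varepsilon,\mathcal H/2\}$. This proves (ii) and (iii). □
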